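\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\begin{document}

\title{Gradient and Topology Reconstruction from Hidden Random Walks in Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random walk federated learning, a model travels from device to device and is updated at every stop. Nobody knows the whole trajectory, so a device that receives the model twice sees only a sum of other devices' gradients with unknown multiplicities. This is often thought to protect local data better than gossip averaging. We show that the protection can be removed in polynomial time on every connected network. One passive device, knowing neither the trajectory nor the topology, can reconstruct the gradient of every other device and the entire weighted graph, up to relabeling. The result holds for Metropolis--Hastings walks with self-loops and for smooth, possibly non-convex losses, provided that the gradients are affinely independent and the step size is inverse-polynomially small. Gaussian noise of any variance may be added to every update, at a cost polynomial in that variance. When parallel walks with geometric lengths are averaged, the averaged models and the update counts already suffice. The proof characterizes single devices by a third-order differential equation for the moment generating function of the observations, and shows that a semidefinite relaxation of constant degree solves this equation. By contrast, there are networks on which gossip hides all but a constant number of the same gradients forever.
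\end{abstract}

\section{Introduction}
\subsection{Motivations}
\IEEEPARstart{D}{ecentralized} federated learning trains a model on data held by many devices without a central server. In gossip methods, every device keeps a model and averages it with those of its neighbors \cite{sun}. In random walk methods, a model is passed to a random neighbor after each update \cite{johansson,walkman,hendrikx}. Wang \textit{et al}. \cite{wang} combine the two in DFedRW, which runs several walks of variable length and averages their results.

Privacy is one of the reasons given for using walks \cite{hendrikx}. Wang \textit{et al}. \cite[Sec.~IV-A]{wang} make the argument explicit, although they do not analyze it. A device knows only its predecessor and its successor on the walk. Since it cannot trace the trajectory, it should be unable to attribute what it sees to individual devices. They conclude that walks protect local data better than consensus methods or decentralized federated averaging.

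The argument is plausible. On a ring of $n$ devices, a model that reaches the far side of the ring typically returns after about $n^2$ updates. The observer then sees a single vector, in which many gradients appear with unknown and strongly dependent multiplicities, together with the noise of all those updates. It never sees a distant gradient alone, and it does not know the order of the updates.

We ask whether this mixing protects the gradients, either statistically or computationally. Under an affine independence condition, the answer is that it costs the observer at most a polynomial factor, on every network.

\subsection{Our Contributions}
Our observer follows the protocol and has no side information about the other devices' data.
\begin{itemize}
\item Algorithmically, we give a method that recovers both the vectors and the transition matrix from noisy sums along a hidden symmetric Markov chain. It uses a constant number of moments and a semidefinite program of constant degree.
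\item Theoretically, we prove that the method needs polynomial time and polynomially many observations, whatever the degrees, diameter or symmetries of the graph (Theorem~\ref{thm:main}). Hence one device can reconstruct all gradients and the topology, and so can an observer of averaged models (Theorem~\ref{thm:fl}). With single-example updates, the gradient of every training example is recovered (Corollary~\ref{cor:example}).
\item Comparatively, we show that the suggested privacy ordering can be reversed: on a binary tree, a walk reveals gradients that gossip never reveals. We also show that the independence condition cannot simply be dropped (Proposition~\ref{prop:limits}).
\end{itemize}
The exponents in our bounds are absolute constants, but we do not compute them and expect them to be large. The results delimit what hidden trajectories can guarantee. They are not a practical attack.

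\subsection{Organizations}
Section II discusses earlier work, and Section III defines the protocols and the observers. Section IV describes the algorithm, and Section V states its guarantees. Section VI concludes. All proofs are in the appendices.

\subsection{Notation}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mb 1$ for the all-ones vector, $\mb e_v$ for a standard basis vector, and $\mb D_{\mb a}$ for the diagonal matrix with diagonal $\mb a$. For $\mb H\in\mathbb R^{d\times m}$, let $\bar{\mb H}$ be $\mb H$ with the row $\mb 1^\top$ appended, and let $s(\mb H)=\min_{\|\mb a\|=1}\|\bar{\mb H}\mb a\|$. Thus $s(\mb H)>0$ exactly when the columns of $\mb H$ are affinely independent. The coefficient of $t^j$ in a series $h$ is $[t^j]h$, and dots denote derivatives in $t$. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients.

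\section{Related Works}
Three lines of work are relevant. Table~\ref{tab:rw} lists the closest reconstruction results.

\begin{table}[!t]
\centering
\caption{Reconstruction from Aggregated Updates}
\label{tab:rw}
\begin{tabular}{p{0.9cm}p{1.9cm}p{2.1cm}p{2.1cm}}
\toprule
Work & Observation & Relies on & Recovers\\
\midrule
\cite{mrini} & Gossip messages & Known mixing matrix & A graph-dependent set of devices\\
\cite{lam} & Sums over participants & Participation counts & Individual updates\\
\cite{cocktail} & Aggregated gradient & Independent sources & Inputs\\
This paper & Noisy sums along a hidden walk & Affine independence & All gradients and the graph\\
\bottomrule
\end{tabular}
\end{table}

\textit{Privacy of decentralized learning}. Gradients can reveal the data that produced them \cite{geiping}. Pasquini \textit{et al}. \cite{pasquini} studied attacks by neighbors in gossip learning. El Mrini \textit{et al}. \cite{mrini}, whose question is closest to ours, reconstruct the data of non-neighbors by solving the linear system defined by a known gossip matrix. Yu \textit{et al}. \cite{yu} use lattice methods against secure aggregation in decentralized learning. For walks, Cyffers \textit{et al}. \cite{cyffers1,cyffers2} prove that a local view amplifies differential privacy. Their bounds weaken as updates accumulate and are consistent with our results. They do not say whether an observer without side information can separate the devices.

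\textit{Separating sums}. Lam \textit{et al}. \cite{lam} recover participation patterns from repeated aggregates and participation counts. Kariyappa \textit{et al}. \cite{cocktail} apply independent component analysis (ICA) to aggregated gradients. Provable ICA requires independent sources \cite{fjk}. It applies to sums of independently sampled vectors by Poissonization \cite{anderson}, which corresponds to the complete graph. On a general graph, the visit counts are dependent. Spectral methods for hidden Markov models \cite{hkz} need consecutive emissions, which our observer does not see.

\textit{Inference from a random walk}. Benjamini \textit{et al}. \cite{bat} showed that the return times to one vertex reveal spectral information about a graph. We recover the whole graph when each return also brings a noisy vector sum. Without noise, such sums have discrete multivariate phase-type laws in the sense of Kulkarni \cite{kulkarni}.

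To our knowledge, no polynomial bound was known for this problem on general graphs, even with unlimited computation. We borrow three general ideas. The first is to turn an identifiability proof into a sum-of-squares algorithm \cite{lasserre,bks}. The second is to use an algebraic finiteness theorem to bound the number of moments \cite{belkin}. The third is to pass from principal minors to a diagonal similarity \cite{loewy}. The differential test for single devices, and the proof that it is rigid at a degree independent of $n$, are new.

\section{Problem Formulation}
\subsection{Communication Graph}
The devices are the vertices of a connected graph on $[n]$ with a self-loop at each vertex. Walks follow a symmetric transition matrix $\mb P$ whose support is the edge set. The standard example, used in \cite{wang}, is the Metropolis--Hastings (MH) rule
\[
P_{ij}=\min\{1/\deg(i),1/\deg(j)\}
\]
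for distinct neighbors, with the remaining mass on $P_{ii}$. Counting the loop in the degree, every nonzero entry and every diagonal entry is at least $1/n$.

\subsection{Learning Objective and Observers}
The devices minimize $\frac1n\sum_i f_i(\mb w)$ over $\mathbb R^d$. An update at device $i^k$ is
\begin{equation}\label{eq:update}
\mb w^{k+1}=\mb w^k-\eta^k\big(\nabla f_{i^k}(\mb w^k)+\bxi^k\big),
\end{equation}
where the $\bxi^k\sim\mathcal N(\mb 0,\sigma^2\mb I)$ are independent of one another and of the walks. The case $\sigma=0$ is allowed. We consider two protocols.

\textit{Single chain}. One model follows $\mb P$ without interruption. This is the process analyzed in \cite[Sec.~V]{wang}. The observer is a device $o$. It sees the model and the counter $k$ whenever it holds the model. Its targets are the other $n-1$ devices.

\textit{Averaged chains}. In each round, $M$ independent chains start from the current model at uniformly random devices. After each update, a chain stops with probability $1/K$, where $K\ge2$, and otherwise moves according to $\mb P$. The next model is the average of the $M$ final models. This is a version of DFedRW with global averaging and memoryless timers. The observer sees only the averaged models and the total number of updates in each round. Its targets are all $n$ devices.

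The observers know $n$, $\sigma$, $M$, $K$ and the step sizes. They do not know $\mb P$, the losses or the trajectories.

\subsection{Passage Sums}
Both protocols reduce to the following statistical problem.

\begin{definition}[Passage sum]\label{def:passage}
Let $\mb Q\in\mathbb R^{m\times m}$ be symmetric and nonnegative, with row sums at most $1$ and with $\mb I-\mb Q$ invertible. Put
\[
\mb G=(\mb I-\mb Q)^{-1},\qquad \mb p=(\mb I-\mb Q)\mb 1,
\]
and let $r\ge\mb 1^\top\mb p$. A \emph{passage} starts at $u$ with probability $p_u/r$ and is empty with the remaining probability. From $u$, it moves to $v$ with probability $Q_{uv}$ and stops with probability $p_u$. Let $\mb N\in\mathbb Z^m$ count the visits made by $M$ independent passages. Given $\mb H\in\mathbb R^{d\times m}$, a \emph{passage sum} is the pair $(\mb y,T)$ with
\[
T=\mb 1^\top\mb N,\qquad \mb y=\mb H\mb N+\sigma\sqrt T\,\bxi,
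\]
where $\bxi\sim\mathcal N(\mb 0,\mb I)$ is independent of $\mb N$.
\end{definition}

In the single chain, a passage is the part of the walk between two visits to $o$. In the averaged protocol, it is one chain. The columns of $\mb H$ are the gradients.

Let $\mb N_1$ count the visits of one passage, and define
\[
\Psi(\mb a)=r\big(\E e^{\mb a^\top\mb N_1}-1\big)
\]
near $\mb a=\mb 0$. For a direction $\mb a$, put $\mb A(t)=e^{t\mb D_{\mb a}/2}$ and
\begin{equation}\label{eq:series}
\begin{gathered}
\tau(t)=\Psi(t\mb a),\qquad \mb G(t)=(\mb I-\mb A(t)\mb Q\mb A(t))^{-1},\\
\mb x(t)=\mb G(t)\mb A(t)\mb p.
\end{gathered}
\end{equation}
Note that $\tau(0)=0$, $\mb G(0)=\mb G$ and $\mb x(0)=\mb 1$.

\begin{lemma}[Generating function]\label{lem:gf}
With $\beta_u=1-e^{-b_u}$,
\begin{equation}\label{eq:gf}
\Psi(t\mb a+\mb b)=\tau+\mb x^\top\mb D_{\bbe}\big(\mb I-\mb G(t)\mb D_{\bbe}\big)^{-1}\mb x .
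\end{equation}
Moreover, $\ell_u=x_u^2$ and $W_{uv}=x_uG_{uv}(t)x_v$ satisfy
\begin{equation}\label{eq:ode}
\dot\tau=\sum_va_v\ell_v,\qquad
\dot\ell_u=2\sum_va_vW_{uv}-a_u\ell_u .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Proposed Reconstruction Algorithm}
\subsection{Removing the Noise from the Moments}
The observer appends the coordinate $T+\sigma\sqrt T\xi_0$ to $\mb y$, where $\xi_0$ is a fresh standard Gaussian variable. The result $\bar{\mb y}$ is a passage sum for $\bar{\mb H}$. Therefore
\begin{equation}\label{eq:denoise}
\E\exp\Big(\mb z^\top\bar{\mb y}-\tfrac12\sigma^2T\|\mb z\|^2\Big)
=\Big(1+\tfrac1r\Psi(\bar{\mb H}^\top\mb z)\Big)^M .
\end{equation}
Replacing the expectation by a sample mean and taking a formal $M$-th root gives estimates of the Taylor coefficients of $\Psi(\bar{\mb H}^\top\mb z)$.

Let $\mb V\in\mathbb R^{(d+1)\times m}$ contain the top $m$ orthonormal eigenvectors of the estimated Hessian at $\mb 0$. We will show that $\mb B=\mb V^\top\bar{\mb H}$ is invertible and that $\mb V\mb B$ is close to $\bar{\mb H}$. The observer thus has an estimate $\hat F$ of the first Taylor coefficients of
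\[
F(\mb z)=\Psi(\mb B^\top\mb z),\qquad \mb z\in\mathbb R^m .
\]
It remains to find the dual vectors $\bt_v=\mb B^{-\top}\mb e_v$.

\subsection{A Differential Test for Single Devices}
The vector $\bt_v$ reads off the number of visits to $v$. Within one passage, this number is geometric when it is positive, and it stays so under any exponential tilt of the walk. Analytically, $t\mapsto F(\mb z+t\bt_v)$ is a fractional-linear function of $e^t$ for every small $\mb z$. Indeed, the right side of \eqref{eq:gf} is fractional-linear in each $\beta_v$.

The Schwarzian derivative
\[
\{h,t\}=\dddot h/\dot h-\tfrac32(\ddot h/\dot h)^2
\]
is unchanged by fractional-linear transformations of $h$, and $\{e^t,t\}=-\frac12$. Hence, writing $\partial_{\bt}$ for the directional derivative, each $\bt=\bt_v$ satisfies
\begin{equation}\label{eq:test}
2\,\partial_{\bt}F\,\partial_{\bt}^3F-3(\partial_{\bt}^2F)^2+(\partial_{\bt}F)^2=0
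\end{equation}
identically in $\mb z$. By \eqref{eq:ode}, it also satisfies $\partial_{\bt}F(\mb 0)=1$.

Fix an integer $R\ge4$. The \emph{test polynomials} are $\partial_{\bt}F(\mb 0)-1$ and the Taylor coefficients in $\mb z$, of order at most $R$, of the left side of \eqref{eq:test}. Each test polynomial $g$ has degree at most four in $\bt$ and vanishes at every $\bt_v$. Let $\hat g$ be its estimate, computed from $\hat F$.

\subsection{Convex Relaxation}
Let $Z$ bound the parameters of the instance, as specified in Section V, and let $\epsilon>0$. A linear functional $\pE$ on polynomials in $\bt$ of degree at most $2R$ is \emph{feasible} if
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\pE[1]=1,\quad \pE[h^2]\ge0 &&\text{for }\deg h\le R,\\
&|\pE[\bt^\nu]|\le Z^{2|\nu|}&&\text{for }1\le|\nu|\le2R,\\
&\pE[\hat g^2]\le\epsilon^2&&\text{for all test polynomials }g.
\end{aligned}
\end{equation}
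These are semidefinite constraints of size $m^{O(R)}$. Our main technical result is that, for an absolute constant $R$, the feasible means $\pE[\bt]$ approximately form the simplex with vertices $\bt_1,\ldots,\bt_m$. Algorithm~\ref{alg} finds the vertices by linear optimization.

\begin{algorithm}[!t]
\caption{Reconstruction from passage sums}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters}: a constant $R$ and $\epsilon=Z^{-O(1)}$
\STATE Compute $\mb V$, $\hat F$ up to order $R+3$, and all $\hat g$
\FOR{$j=1,\ldots,m$}
\STATE Draw a standard Gaussian vector $\mb c$ in the orthogonal complement of $\hat\bt_1,\ldots,\hat\bt_{j-1}$
\STATE Maximize $\mb c^\top\pE[\bt]$ and $-\mb c^\top\pE[\bt]$ subject to \eqref{eq:sdp}
\STATE Set $\hat\bt_j=\pE[\bt]$ for the solution with the larger value
\ENDFOR
\STATE Set $\hat{\boldsymbol\Theta}=[\hat\bt_1,\ldots,\hat\bt_m]$ and $\hat{\mb G}=\frac12(\mb I+\hat{\boldsymbol\Theta}^\top\nabla^2\hat F(\mb 0)\hat{\boldsymbol\Theta})$
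\STATE Return the first $d$ rows $\hat{\mb H}$ of $\mb V\hat{\boldsymbol\Theta}^{-\top}$, and $\hat{\mb Q}=\mb I-\hat{\mb G}^{-1}$
\end{algorithmic}
\end{algorithm}

\section{Reconstruction Analysis}
\subsection{Assumptions}
We use one known number $Z\ge10$ to bound all parameters. It also sets the accuracy and the failure probability, both of which can be reduced by enlarging $Z$. The first assumption concerns passage sums. The other two concern the learning protocols.

\begin{assumption}\label{as:passage}
The quantities $m$, $d$, $M$, $r$, $1/r$, $\sigma$, $\|\mb H\|$, $1/s(\mb H)$, $\max_u1/Q_{uu}$ and $\max_u(\mb G\mb 1)_u$ are at most $Z$.
\end{assumption}

\begin{assumption}\label{as:walk}
The quantities $n$, $d$, $\sigma$, $M$ and $K$ are at most $Z$. Every nonzero entry and every diagonal entry of $\mb P$ is at least $1/Z$.
\end{assumption}

\begin{assumption}\label{as:loss}
Each $\nabla f_i$ is $Z$-Lipschitz. At the model $\mb w$ with which the observation window begins, $\|\nabla f_i(\mb w)\|\le Z$ for all $i$. The matrix $\mb H$ whose columns are the targets' gradients at $\mb w$ satisfies $s(\mb H)\ge1/Z$.
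\end{assumption}

The MH walk on any connected graph satisfies the condition on $\mb P$. Affine independence holds for vectors in general position when the model has at least as many parameters as there are devices. It is compatible with $\mb w$ being a stationary point of the global loss.

\subsection{Guarantees for the Algorithm and the Learning Protocols}

\begin{theorem}[Reconstruction from passage sums]\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{as:passage}, let $(\mb y_j,T_j)$, $j\le\lceil Z^C\rceil$, be independent passage sums. Suppose that Algorithm~\ref{alg} is given $Z,m,M,r,\sigma$, the counts $T_j$, and arbitrary vectors $\hat{\mb y}_j$ with $\|\hat{\mb y}_j-\mb y_j\|\le Z^{-C}$. With probability at least $1-1/Z$, it returns in time $Z^{O(1)}$ matrices satisfying
\[
\|\hat{\mb H}-\mb H\bPi\|+\|\hat{\mb Q}-\bPi^\top\mb Q\bPi\|\le1/Z
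\]
for some permutation matrix $\bPi$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The noise may be far larger than the gradients, so that the visit counts of a single observation cannot be decoded. The number of moments used does not grow with the distance between the observer and its targets. Since small arbitrary errors are allowed, $O(\log Z)$ bits of precision per coordinate suffice.

\begin{theorem}[Reconstruction during training]\label{thm:fl}
There are absolute constants $C_1,C_2$ with the following property. Let Assumptions~\ref{as:walk} and \ref{as:loss} hold. Consider a window of $\lceil Z^{C_1}\rceil$ updates of the single chain, or that many rounds of the averaged chains. Suppose that all step sizes in the window lie in $[(1-Z^{-C_2})\eta,\eta]$ for some $0<\eta\le Z^{-C_2}$.

Then, with probability at least $1-1/Z$ and in time $Z^{O(1)}$, the observer computes every target's gradient $\nabla f_i(\mb w)$ and every entry of $\mb P$ to accuracy $1/Z$, and computes the edge set exactly. All outputs are correct up to one common relabeling of the targets.
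\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The step sizes $\eta^k=k^{-q}$ with $\frac12<q<1$ analyzed in \cite{wang} satisfy the hypothesis in every window that starts after polynomially many updates. No convexity or convergence is needed. If the weighted graph is public, the recovered graph identifies the owner of each gradient up to an automorphism.

\begin{corollary}[Individual examples]\label{cor:example}
Suppose that each device holds a known number $b\le Z$ of examples, and that each update uses one of them, drawn uniformly and independently. Let the hypotheses of Theorem~\ref{thm:fl} hold, with Assumption~\ref{as:loss} imposed on the losses of the individual examples. Then, with the same guarantees, the observer recovers the list of gradients of all examples held by its targets.
\end{corollary}
\begin{proof}
See Appendix B.
\end{proof}

For a generalized linear model with an intercept, the gradient of an example is a multiple of its feature vector with a $1$ appended. Unless that multiple is very small, the example itself is recovered.

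\begin{proposition}[Two limits on reconstruction]\label{prop:limits}
Consider linear losses $f_i(\mb w)=\mb h_i^\top\mb w$.
\begin{enumerate}
\item On a complete binary tree with MH weights, run decentralized SGD or decentralized federated averaging from a common model. There are two orthonormal families $(\mb h_i)$ and $(\mb h_i')$ that give the root the same view for all time. All but seven of the $\mb h_i'$ are at distance at least $1$ from every $\mb h_j$.
\item Let $m\ge6$, $n=m+2$ and $d=\sigma=1$. There is a single chain satisfying Assumption~\ref{as:walk} with $Z=2m$ on which recovering gradients in $[-1,1]$ to accuracy $1/(5m)$, with probability $2/3$, requires $\Omega(\sqrt{m!})$ updates.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

Part 1 is an elementary instance of the rank obstruction for gossip in \cite{mrini}. By Theorem~\ref{thm:fl}, a walk on the same tree reveals either family completely. A hidden trajectory therefore does not make a walk uniformly more private than gossip. Part 2 uses moment matching, as in lower bounds for Gaussian mixtures \cite{moitra}.

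\section{Conclusion}
Noisy sums along a hidden random walk determine the summands and the graph, and both can be computed in polynomial time on every connected network. With small step sizes and affinely independent gradients, hiding the trajectory delays reconstruction by at most a polynomial factor.

Three questions remain open: 1) finding the smallest exponent and a practical algorithm; 2) handling freshly drawn minibatches of several examples, and linearly dependent gradients in high dimension; 3) handling short chains of fixed length with neighborhood aggregation, which DFedRW also permits.

\appendices
\section{Proof of Theorem 1: Reconstruction from Passage Sums}
\subsection{Key Lemmas}

\begin{lemma}[Estimation]\label{lem:est}
Fix $R$ and $c\ge2$. If $C$ is large enough in terms of $R$ and $c$, then with probability at least $1-Z^{-2}$:
\begin{enumerate}
\item $\|\bar{\mb H}-\mb V\mb B\|\le Z^{-c}$ and $\|\mb B\|,\|\mb B^{-1}\|\le2Z$;
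\item the coefficients of $\hat F-F$ of order at most $R+3$ have absolute value at most $Z^{-c}$, and $\|\hat g-g\|_1\le Z^{-c}$ for every test polynomial $g$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an absolute constant $C_0\ge4$ with the following property. Let $R\ge C_0$ and $0<\epsilon\le1$. Suppose that $\|\mb B\|,\|\mb B^{-1}\|\le2Z$ and that $\|\hat g-g\|_1\le\epsilon Z^{-9}$ for every test polynomial. Then every feasible $\pE$ satisfies
\[
\operatorname{dist}\big(\pE[\bt],\operatorname{conv}\{\bt_1,\ldots,\bt_m\}\big)\le Z^{C_0}\epsilon^{1/C_0}.
\]
\end{lemma}

\subsection{Completing the Proof of Theorem 1}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R=\lceil C_0\rceil$ and $\epsilon=Z^{-c_1}$ for a large absolute constant $c_1$. Work on the event of Lemma~\ref{lem:est} with $c=c_1+9$. Put
\[
\epsilon_1=Z^{C_0}\epsilon^{1/C_0},\qquad \epsilon_2=Z^{14}\epsilon_1 .
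\]
The choice of $c_1$ makes these smaller than any prescribed power of $1/Z$.

We have $\|\bt_v\|\le2Z$ and $|\hat g(\bt_v)|\le\epsilon/2$. Evaluation at $\bt_v$ is therefore feasible. So is expectation over a cube of side $Z^{-O(1)}$ around $\bt_v$, and this functional satisfies all the inequalities with slack $Z^{-O(1)}$. The feasible set is bounded, so the ellipsoid method solves each program to accuracy $\epsilon_1$ in polynomial time \cite{gls}.

We show by induction that the $\hat\bt_j$ lie within $\epsilon_2$ of distinct vertices. Call the vertices found so far \emph{old} and the others \emph{new}. The matrix $[\bt_1,\ldots,\bt_m]=\mb B^{-\top}$ has least singular value at least $1/(2Z)$. After the old vertices are replaced by their estimates, this value is still at least $1/(4Z)$. Hence, for distinct new $u$ and $v$, the Gaussian variables $\mb c^\top\bt_v$ and $\mb c^\top(\bt_u\pm\bt_v)$ have standard deviation at least $1/(4Z)$. Except with probability $5Z^{-5}$, all of them have absolute value at least $Z^{-8}$, and $\|\mb c\|\le Z^3$. An old vertex then satisfies $|\mb c^\top\bt_u|\le Z^3\epsilon_2\le Z^{-8}/2$.

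Consequently, the largest of the $2m$ numbers $\pm\mb c^\top\bt_u$ belongs to a new vertex $v$ and exceeds all the others by at least $Z^{-8}/2$. The objective value of $\hat\bt_j$ is at least this largest number minus $\epsilon_1$. By Lemma~\ref{lem:rigid}, $\hat\bt_j$ is within $\epsilon_1$ of a convex combination of vertices. The value of that combination is within $2Z^3\epsilon_1$ of the largest number. So the correct sign was selected, and the combination puts weight at most $4Z^{11}\epsilon_1$ outside $v$. It follows that $\|\hat\bt_j-\bt_v\|\le\epsilon_2$. In particular, the errors do not accumulate over $j$.

Thus $\|\hat{\boldsymbol\Theta}-\mb B^{-\top}\bPi\|\le\sqrt m\,\epsilon_2$ for a permutation matrix $\bPi$, and $\mb V\hat{\boldsymbol\Theta}^{-\top}$ is within $Z^{O(1)}\epsilon_2$ of $\bar{\mb H}\bPi$. By \eqref{eq:gf}, $\nabla^2\Psi(\mb 0)=2\mb G-\mb I$. Hence $\hat{\mb G}$ is within $Z^{O(1)}\epsilon_2$ of $\bPi^\top\mb G\bPi$. Since $\|\mb G^{-1}\|\le2$, a bound of the same form holds for $\hat{\mb Q}$. The total failure probability is at most $Z^{-2}+5mZ^{-5}\le1/Z$.
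\end{proof}

\subsection{Deferred Proofs of Key Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:gf}]
Summing over all paths gives
\[
\Psi(\mb a)=\mb p^\top(e^{-\mb D_{\mb a}}-\mb Q)^{-1}\mb p-\mb 1^\top\mb p .
\]
We also have
\[
e^{-\mb D_{t\mb a+\mb b}}-\mb Q=\mb A(t)^{-1}\big(\mb G(t)^{-1}-\mb D_{\bbe}\big)\mb A(t)^{-1}.
\]
Now \eqref{eq:gf} follows from the identity
\[
(\mb X^{-1}-\mb D)^{-1}=\mb X+\mb X\mb D(\mb I-\mb X\mb D)^{-1}\mb X .
\]
Since $\beta_u=b_u-b_u^2/2+\cdots$, it gives $\partial_u\Psi(t\mb a)=\ell_u$ and $\partial_u\partial_v\Psi(t\mb a)=2W_{uv}-\mathbf 1_{\{u=v\}}\ell_u$. The chain rule yields \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Implied constants in this proof depend only on $R$. From any state, the expected remaining length of a passage is at most $Z$. By the Markov property, its $j$-th moment is at most $j!Z^j$.

Each Taylor coefficient of order at most $R+3$ of the exponential in \eqref{eq:denoise} is a polynomial in $(\bar{\mb y},T)$. Its second moment is $Z^{O(1)}$. The largest norm of its gradient in $\bar{\mb y}$ over a unit ball around $\bar{\mb y}$ also has mean $Z^{O(1)}$. Apply Chebyshev's inequality to the sampling error, Markov's inequality to the effect of the perturbations, and a union bound over the $Z^{O(1)}$ coefficients. With probability at least $1-Z^{-2}$, every coefficient is estimated to accuracy $Z^{O(1)-C/2}$.

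Both the true and the estimated series have constant term $1$. Taking the $M$-th root, substituting $\mb V\mb z$ and forming the test polynomials are therefore polynomial operations on the coefficients, of bounded degree. They enlarge errors by a factor $Z^{O(1)}$. This proves part 2.

By Gershgorin's theorem, the eigenvalues of $\mb Q$ lie in $[2/Z-1,1)$. Therefore
\[
2\mb G-\mb I=(\mb I+\mb Q)(\mb I-\mb Q)^{-1}\succeq\mb I/Z .
\]
The true Hessian $\bar{\mb H}(2\mb G-\mb I)\bar{\mb H}^\top$ has rank $m$. If it is estimated with error $\delta$ in norm, Weyl's inequality shows that its quadratic form is at most $2\delta$ on unit vectors orthogonal to the columns of $\mb V$. Hence $\|(\mb I-\mb V\mb V^\top)\bar{\mb H}\|^2\le2\delta Z$. Part 1 follows, since $\|\bar{\mb H}\|\le2Z$ and $s(\mb H)\ge1/Z$.
\end{proof}

The proof of Lemma~\ref{lem:rigid} has two ingredients. Lemma~\ref{lem:local} analyzes exact solutions of the test using only two devices at a time. Lemma~\ref{lem:transfer} transfers such deductions to feasible functionals, with constants independent of $m$.

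A \emph{local system} on a set $I$ with $|I|\le2$ consists of complex formal power series $\tau(t)$, $x_u(t)$ and $G_{uv}(t)=G_{vu}(t)$ for $u,v\in I$, with $\tau(0)=0$ and $x_u(0)=1$. It need not come from a Markov chain. Let $\Phi(t,\bbe)$ be the right side of \eqref{eq:gf}, with indices in $I$. The system is \emph{exact} if
\begin{equation}\label{eq:exact}
\dot\tau(0)=1,\qquad 2\dot\Phi\dddot\Phi-3\ddot\Phi^2+\dot\Phi^2=0
\end{equation}
as power series in $(t,\bbe)$. Define $\ell_u$ and $W_{uv}$ as in Lemma~\ref{lem:gf}, and set
\begin{equation}\label{eq:derived}
\begin{gathered}
\lambda=[t^2]\tau,\qquad \phi_u=[t]x_u,\qquad \omega_u=[t]G_{uu}(t),\\
\chi_u=4(\phi_u^2-\omega_u),\qquad \alpha_u^\pm=\phi_u\pm\chi_u/2 .
\end{gathered}
\end{equation}
For the series \eqref{eq:series} with $\mb a=\mb e_v$, the vector $(\chi_u)$ equals $\mb e_v$.

\begin{lemma}[Two devices]\label{lem:local}
In an exact local system, the following hold for all $u,v\in I$, including $u=v$.
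\begin{enumerate}
\item With $c_{uv}=2(G_{uv}(0)-\phi_v)$,
\begin{equation}\label{eq:L1}
\chi_u\big(2\dot\tau W_{uv}-\ell_u\dot\ell_v-c_{uv}\dot\tau\ell_u\big)=0 .
\end{equation}
\item If, for some $c\in\mathbb C$,
\begin{equation}\label{eq:L2}
\chi_u\big(\dot\tau\dot\ell_u-\ddot\tau\ell_u-c\,\dot\tau\ell_u\big)=0,
\end{equation}
then
\begin{equation}\label{eq:L3}
\chi_u(\chi_u-1)=0,\qquad \chi_u(\phi_u-\lambda)=0 .
\end{equation}
\item If \eqref{eq:L3} holds for both $u$ and $v$, then
\begin{equation}\label{eq:L4}
e^{-t\chi_u/2}G_{uv}(t)e^{t\chi_v/2}=G_{uv}(0)+\tau\alpha_u^-\alpha_v^+ .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dot\tau(0)=1$, we may use $\tau$ as the variable. Primes denote derivatives in $\tau$. At $\bbe=\mb 0$, \eqref{eq:exact} says that $\{\tau,t\}=-\frac12$. A formal solution is determined by its coefficients up to order two, so
\begin{equation}\label{eq:mobius}
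e^t=\frac{1+(\lambda+\frac12)\tau}{1+(\lambda-\frac12)\tau},\qquad
\dot\tau=\ell_*:=1+2\lambda\tau+\omega_*\tau^2,
\end{equation}
where $\omega_*=\lambda^2-\frac14$.

\textit{Principal minors}. We first show that every principal minor of
\[
\begin{pmatrix}\tau&\mb x^\top\\ \mb x&\mb G(t)\end{pmatrix}
\]
is an affine function of $\tau$. By the Schur complement formula, $\Phi=A/E$, where $E=\det(\mb I-\mb G(t)\mb D_{\bbe})$. Both $A$ and $E$ have degree at most one in each $\beta_u$. Up to sign, the coefficients of $A$ are the principal minors that contain the first row, and those of $E$ are the remaining ones.

The polynomials $A$ and $E$ are coprime over the field $\mathbb C((\tau))$. Indeed, a common factor involving $\beta_u$ would make $\Phi$ independent of $\beta_u$, whereas $[\beta_u]\Phi=x_u^2\ne0$.

On the other hand, $\{\Phi,t\}=\{\tau,t\}$, so the chain rule for Schwarzian derivatives gives $\{\Phi,\tau\}=0$. Hence
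\[
\Phi=\Phi_0+\frac{\tau\Phi_1^2}{\Phi_1-\tau\Phi_2},\qquad \Phi_j=[\tau^j]\Phi\in\mathbb C(\bbe).
\]
Thus $\Phi=A^\circ/E^\circ$ for coprime polynomials $A^\circ,E^\circ\in\mathbb C[\tau,\bbe]$ of degree at most one in $\tau$. They remain coprime over $\mathbb C(\tau)$ by Gauss's lemma, and hence over $\mathbb C((\tau))$. So $(A,E)=\mu(\tau)(A^\circ,E^\circ)$ for some $\mu\in\mathbb C((\tau))$. At $\bbe=\mb 0$ we have $E=1$ and $A=\tau$. Then $A^\circ(\tau,\mb 0)=\tau E^\circ(\tau,\mb 0)$, which forces $E^\circ(\tau,\mb 0)$, and therefore $\mu$, to be constant. This proves the claim.

Write $G_{uv}(t)=\gamma_0+\gamma_1\tau+\cdots$. The minors of orders one and two give $G_{uu}(t)=G_{uu}(0)+\omega_u\tau$ and
\begin{align}
\ell_u&=1+2\phi_u\tau+\omega_u\tau^2,\label{eq:ell}\\
G_{uv}(t)^2&=\gamma_0^2+2\gamma_0\gamma_1\tau+\omega_u\omega_v\tau^2 .\label{eq:Gsq}
\end{align}
The minor of order three is
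\[
\tau(G_{uu}G_{vv}-G_{uv}^2)-\ell_uG_{vv}-\ell_vG_{uu}+2W_{uv},
\]
with all entries evaluated at $t$. Therefore $W_{uv}$ is a polynomial in $\tau$ of degree at most three, with
\begin{equation}\label{eq:W}
\begin{aligned}
{}[\tau^2]W_{uv}&=\gamma_0\gamma_1+\phi_u\omega_v+\phi_v\omega_u,\\
[\tau^3]W_{uv}&=\omega_u\omega_v .
\end{aligned}
\end{equation}
Equations \eqref{eq:Gsq} and \eqref{eq:W} also hold for $u=v$, where $\gamma_1=\omega_u$.

\textit{Part 1}. Assume $\chi_u\ne0$, and put $X=2W_{uv}-\ell_u\ell_v'$. By \eqref{eq:ell} and \eqref{eq:W}, $X$ has degree at most two and
\[
[\tau^2]X=2(\gamma_0\gamma_1-\phi_u\omega_v).
\]
The polynomial identity $W_{uv}^2=\ell_u\ell_vG_{uv}(t)^2$ shows that $X$ vanishes at every root of $\ell_u$.

If $\omega_u\ne0$, then $\ell_u$ has two distinct roots, because its discriminant is $\chi_u$. If $\omega_u=0$, then $\ell_u$ has degree one, and the coefficient of $\tau^4$ in the same identity reads
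\[
(\gamma_0\gamma_1+\phi_u\omega_v)^2=4\gamma_0\gamma_1\phi_u\omega_v .
\]
So $X$ has degree at most one. In both cases,
\begin{equation}\label{eq:X}
2W_{uv}-\ell_u\ell_v'=X(0)\ell_u=c_{uv}\ell_u .
\end{equation}
Multiplying by $\dot\tau$ gives \eqref{eq:L1}.

\textit{Part 2}. Assume $\chi_u\ne0$. By \eqref{eq:mobius}, equation \eqref{eq:L2} becomes $\ell_*\ell_u'-\ell_*'\ell_u=c\,\ell_u$. Comparing coefficients gives
\begin{gather*}
2(\phi_u-\lambda)=c,\qquad \omega_u-\omega_*=c\phi_u,\\
2(\lambda\omega_u-\phi_u\omega_*)=c\omega_u .
\end{gather*}
Substituting the first two equations into the third gives $c\chi_u=0$. Hence $c=0$, $\phi_u=\lambda$, $\omega_u=\omega_*$ and $\chi_u=1$.

\textit{Part 3}. If $\chi_u=0$, then $x_u=1+\phi_u\tau$. If $\chi_u=1$, then $\ell_u=\ell_*$, and \eqref{eq:mobius} gives $x_ue^{\pm t/2}=1+\alpha_u^\pm\tau$.

Suppose that $\chi_u=\chi_v$. Then $x_ux_v$ is a polynomial of degree at most two. Its coefficient of $\tau^2$ is $\zeta=\alpha_u^-\alpha_v^+$, and $\zeta^2=\omega_u\omega_v$. The function $G_{uv}(t)=W_{uv}/(x_ux_v)$ is rational in $\tau$, and its square is the polynomial \eqref{eq:Gsq}. Hence it equals $\gamma_0+\gamma_1\tau$, with $\gamma_1^2=\zeta^2$. Equation \eqref{eq:W} gives $\gamma_1\zeta=\zeta^2$. Thus $(\gamma_1-\zeta)^2=0$, which is \eqref{eq:L4}.

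Suppose that $\chi_u=0$ and $\chi_v=1$. Equation \eqref{eq:X}, with $u$ and $v$ exchanged, gives $W_{uv}=\ell_*(\gamma_0+\phi_u^2\tau)$. Therefore
\[
G_{uv}(t)=x_v\,\frac{\gamma_0+\phi_u^2\tau}{1+\phi_u\tau}.
\]
If $\phi_u\ne0$, then $\gamma_0=\phi_u$, because the square of this function is a polynomial and $\ell_*$ has no double root. If $\phi_u=0$, then $\gamma_1=\gamma_0\lambda$, and \eqref{eq:Gsq} and \eqref{eq:W} give $\gamma_0^2\omega_*=0$ and $\gamma_0\omega_*=\gamma_0^2\lambda$. Since $\omega_*$ and $\lambda$ cannot both vanish, $\gamma_0=0$.

In either case $G_{uv}(t)=\phi_ux_v$. Multiplying by $e^{t/2}$ proves \eqref{eq:L4} for the pair $(u,v)$, and multiplying by $e^{-t/2}$ proves it for $(v,u)$.
\end{proof}

We now return to feasible functionals, under the hypotheses of Lemma~\ref{lem:rigid}. Below, a polynomial in $\bt$ is always given by a formula that may depend on the instance and on device indices. A \emph{constant} may depend on the formula, but not on the instance, the indices, $Z$, $R$ or $\epsilon$.

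Call a polynomial $h$ \emph{tame} if $\deg h\le c$ and $\|h\|_1\le Z^c$ for a constant $c$. Call it \emph{negligible}, written $h\approx0$, if it is tame and there is a constant $c$ such that, whenever $R\ge c$, every feasible $\pE$ satisfies
\[
|h|_*:=\pE[h^2]^{1/2}\le Z^c\epsilon^{1/c}.
\]
A series is negligible if each of its coefficients is. The constant may depend on the order of the coefficient, and only finitely many orders will be used.

\begin{lemma}[Transfer]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item A tame multiple of a negligible polynomial is negligible. So is a sum of $Z^{O(1)}$ negligible polynomials with a common constant.
\item Let $h,h_1,h_2,\ldots$ be fixed real polynomials in countably many variables, such that $h$ vanishes at every common complex zero of the $h_i$. Substitute a tame polynomial for each variable. If every $h_i$ becomes negligible, then so does $h$.
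\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sdp}, $|\cdot|_*$ is a seminorm on polynomials of degree at most $R$, it satisfies the Cauchy--Schwarz inequality, and $|h|_*\le\|h\|_1Z^{2\deg h}$. Part 1 follows from the triangle inequality and from $|hf|_*^2\le|h|_*|hf^2|_*$.

We also have $|h|_*^2\le|h^2|_*$. If $h$ is tame and a fixed power $h^j$ is negligible, then $h^{2^i}$ is negligible for $2^i\ge j$. Applying this inequality $i$ times shows that $h$ is negligible.

For part 2, we use the Nullstellensatz in countably many variables over $\mathbb C$ \cite{lang}. It gives a finite identity $h^j=\sum_if_ih_i$. For completeness, if there were no such identity, the quotient by the $h_i$ with $h$ inverted would be a nonzero ring. Any of its residue fields has countable dimension over $\mathbb C$. Such a field equals $\mathbb C$, since a transcendental element $z$ would give uncountably many linearly independent elements $1/(z-a)$. We would obtain a common zero of the $h_i$ at which $h\ne0$.

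Taking real parts, we may assume that the $f_i$ are real. The identity does not depend on the instance. After substitution, part 1 shows that $h^j$ is negligible, and hence so is $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Put $\mb a=\mb B^\top\bt$. By the Neumann series and $\|\mb G\|\le Z$, each Taylor coefficient of the series \eqref{eq:series} is a tame polynomial in $\bt$. So are the quantities \eqref{eq:derived}.

\textit{Step 1: the local equations}. Every test polynomial satisfies $|g|_*\le|\hat g|_*+|g-\hat g|_*\le2\epsilon$. In particular,
\begin{equation}\label{eq:sum}
\dot\tau(0)=\sum_ua_u\approx1 .
\end{equation}
Fix $I$ with $|I|\le2$, and restrict \eqref{eq:series} to $I$. In the left side of \eqref{eq:test}, substitute
\[
\mb z=t\bt-\sum_{u\in I}\log(1-\beta_u)\,\bt_u .
\]
By \eqref{eq:gf}, the result is $2\dot\Phi\dddot\Phi-3\ddot\Phi^2+\dot\Phi^2$. For $R\ge j$, each of its coefficients of total order $j$ is a combination of at most $(m+1)^j$ test polynomials with tame multipliers. Hence all the equations \eqref{eq:exact} hold with $\approx$ in place of equality, uniformly in $I$.

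Regard the Taylor coefficients of a local system, and the number $c$ in \eqref{eq:L2}, as variables. Each part of Lemma~\ref{lem:local} then says that certain fixed polynomials vanish on the common zeros of others. By Lemma~\ref{lem:transfer}, all three parts remain valid for our series with $\approx$ in place of equality.

\textit{Step 2: summation over devices}. Part 1 gives \eqref{eq:L1} with $\approx$. Multiply it by $a_v$ and sum over $v$. By \eqref{eq:ode},
\[
\sum_va_v\big(2\dot\tau W_{uv}-\ell_u\dot\ell_v\big)
=\dot\tau(\dot\ell_u+a_u\ell_u)-\ddot\tau\ell_u .
\]
We obtain \eqref{eq:L2} with $\approx$, for the tame polynomial $c=\sum_va_vc_{uv}-a_u$. Part 2 gives \eqref{eq:L3} with $\approx$ for every $u$. Part 3 then gives, entrywise,
\begin{equation}\label{eq:rankone}
\mb S^{-1}\mb G(t)\mb S\approx\mb G+\tau\bal^-(\bal^+)^\top,
\end{equation}
where $\mb S=\operatorname{diag}(e^{t\chi_u/2})$.

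\textit{Step 3: the self-loops}. Write $\mb L=\mb I-\mb Q$, and put
\[
\psi=\frac{\tau}{1+\tau(\bal^+)^\top\mb L\bal^-}.
\]
The inverses of the two sides of \eqref{eq:rankone} are
\[
\mb S^{-1}(\mb I-\mb A(t)\mb Q\mb A(t))\mb S
\quad\text{and}\quad
\mb L-\psi\,\mb L\bal^-(\bal^+)^\top\mb L .
\]
Both have tame coefficients. The identity $\mb X^{-1}-\mb Y^{-1}=\mb X^{-1}(\mb Y-\mb X)\mb Y^{-1}$ shows that their difference is negligible. Conjugation by $\mb S$ does not change diagonal entries, and $Q_{uu}\ge1/Z$. Therefore
\[
e^{ta_u}-1\approx\psi(t)\,\frac{(\mb L\bal^-)_u(\mb L\bal^+)_u}{Q_{uu}}\qquad\text{for all }u .
\]

Let $\psi_j$ be the $j$-th derivative of $\psi$ at $0$. Since $\psi_1=\dot\tau(0)\approx1$, the first three coefficients give
\[
a_u^2\approx\psi_2a_u,\qquad a_u^3\approx\psi_3a_u .
\]
Put $\kappa=\sum_ua_u^2$. Summing over $u$ and using \eqref{eq:sum} gives $\psi_2\approx\kappa$ and $\psi_3\approx\sum_ua_u^3\approx\kappa^2$.

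Since $\psi$ is a fractional-linear function of $\tau$ with the same first derivative at $0$, direct expansion gives
\[
2\psi_1\psi_3-3\psi_2^2+\psi_1^2
=\big(2\dot\tau\dddot\tau-3\ddot\tau^2+\dot\tau^2\big)(0)\approx0 .
\]
Hence $\kappa^2\approx1$, and so
\[
a_u\approx\kappa^2a_u\approx\kappa a_u^2=\sum_v(a_ua_v)^2 .
\]

The right side is a sum of squares, and $|\pE[h]|\le|h|_*$ for every $h$ of degree at most $R$. Thus, for a constant $c$ and all $R\ge c$, every entry of $\pE[\mb a]$ is at least $-Z^c\epsilon^{1/c}$. By \eqref{eq:sum}, the entries sum to $1$ up to the same error. So $\pE[\mb a]$ is within $O(m)Z^c\epsilon^{1/c}$ of the probability simplex. Multiplying by $\mb B^{-\top}$ proves the lemma.
\end{proof}

\section{Proof of Theorem 2 and Corollary 1: Reconstruction during Training}
\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Condition on the state at the start of the window. We first identify the passage sums.

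For the single chain, let $\mb Q$ be $\mb P$ with row and column $o$ removed, and let $M=r=1$. By symmetry, $p_u=P_{uo}=P_{ou}$. The strong Markov property shows that the parts of the walk between consecutive visits to $o$ are independent passages. A self-loop at $o$ gives an empty passage.

The mean return time to any vertex $v$ is $n$. The mean time to reach $v$ from a neighbor $u$ is therefore at most $n/P_{vu}$. Adding along a path gives $\max_u(\mb G\mb 1)_u\le n^2Z\le Z^3$. The observer reads $T$ from the counter and sets
\[
\hat{\mb y}=(\mb w_{\rm sent}-\mb w_{\rm received})/\eta .
\]

For the averaged chains, take $\mb Q=(1-1/K)\mb P$ and $r=n/K$. Then $\mb p=\mb 1/K$, the starting law is uniform, and $\mb G\mb 1=K\mb 1$. Each round consists of $M$ independent passages, and the observer sets
\[
\hat{\mb y}=M(\mb w_{\rm old}-\mb w_{\rm new})/\eta .
\]

In both cases, Assumption~\ref{as:passage} holds with $Z^4$ in place of $Z$. Let $\mb y$ be the sum of $\nabla f_{i^k}(\mb w)+\bxi^k$ over the updates of one observation. The pairs $(\mb y,T)$ are independent passage sums, and we need $J=\lceil Z^{4C}\rceil$ of them.

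It remains to bound $\hat{\mb y}-\mb y$. Let $\Xi$ be the sum of $2Z+\|\bxi^k\|$ over all updates until the $J$-th observation is complete. Then $\E\Xi\le Z^{O(1)}$. For a suitable $C_1$, Markov's inequality gives $\Xi\le Z^{C_1}$ with probability at least $1-Z^{-2}$. On this event, all $J$ observations lie in the window.

Take $C_2\ge C_1$, so that $\eta\Xi\le1$. Gradients have norm at most $2Z$ within distance $1$ of $\mb w$, and averaging preserves balls. By induction over the updates, every model involved stays within $\eta\Xi$ of $\mb w$. Each update thus contributes at most
\[
Z\eta\Xi+Z^{-C_2}\big(Z+\|\bxi^k\|\big)
\]
to $\|\hat{\mb y}-\mb y\|$. Hence
\[
\|\hat{\mb y}-\mb y\|\le Z^{-C_2}(Z\Xi^2+\Xi)\le Z^{-4C}
\]
when $C_2$ is large enough.

Theorem~\ref{thm:main} now recovers $\mb H$ and $\mb Q$ to accuracy $Z^{-4}$, with total failure probability at most $Z^{-2}+Z^{-4}$. The matrix $\mb P$ follows from its row sums in the first protocol and by rescaling in the second, with entrywise error at most $Z^{-2}$. Thresholding at $1/(2Z)$ gives the edge set.
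\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Take the pairs (device, example) as states. Replace $\mb Q$ by $\mb Q\otimes(\mb 1\mb 1^\top/b)$ and $r$ by $rb$. The new matrix is symmetric, and its diagonal entries are at least $1/(2Z^2)$. The stopping probabilities and passage lengths are unchanged. The starting probability of each example of device $u$ is $p_u/(rb)$, as Definition~\ref{def:passage} requires. Assumption~\ref{as:passage} again holds with $Z^4$, and the preceding proof applies.
\end{proof}

\section{Proof of Proposition 1: Limits on Reconstruction}
\begin{proof}
\textit{Part 1}. With linear losses, in each round device $i$ sends $\mb w_i-c\,\mb h_i$ plus data-independent noise to its neighbors. The scalar $c$ is common to all devices and accounts for the local steps. The messages are then averaged using $\mb P$.

Partition the tree into the orbits of the automorphisms that fix the root and its two children. Let $\mb O$ be the orthogonal projection that averages over each orbit. It commutes with $\mb P$. Hence the orbit averages of all messages depend on $\mb H=[\mb h_1,\ldots,\mb h_n]$ only through $\mb H\mb O$. The root and its children are singleton orbits, so the same holds for the view of the root.

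Take $d=n$, $\mb H=\mb I$ and $\mb H'=2\mb O-\mb I$. Both matrices are orthogonal, and $\mb H\mb O=\mb H'\mb O$. All but seven vertices lie in orbits of size at least four. For such a vertex $i$, we have $\mb e_j^\top\mb h_i'\le\frac12$ for every $j$, so $\|\mb h_i'-\mb h_j\|\ge1$.

\textit{Part 2}. Use the observer $o$, a hub $z$ and $m$ further devices. Set $P_{oo}=\frac34$ and $P_{oz}=P_{zz}=\frac14$. For further devices $u$ and $v$, possibly equal, set
\[
P_{zu}=\frac1{2m},\qquad P_{uv}=\frac1m\Big(1-\frac1{2m}\Big).
\]
Given the times spent at $o$ and at $z$, the further devices visited are independent and uniform.

Give $o$ and $z$ zero gradients, and let
\[
h_v=\cos\frac{\varphi+2\pi v}{m},\qquad v=0,\ldots,m-1,
\]
where $\varphi=\pi/3$ in one instance and $\varphi=2\pi/3$ in the other. The first instance has an angle in $[\pi/3,2\pi/3]$. It differs by at least $\pi/(3m)$ from every angle of the second instance and from its negative, modulo $2\pi$. Its cosine is therefore at distance at least $1/(2m)$ from each of the $m$ values in the second instance. The two lists of gradients, with the zeros included, cannot be matched within $2/(5m)$: in an optimal matching on the line, common zeros can at most halve this gap, and they do so only if this cosine and its partner lie on opposite sides of zero. To exclude that case, place the gradients of $o$ and $z$ at $1$ in both instances instead. The sorted matching then pairs the $m$ cosines with one another, and its error is at least $1/(2m)$. An estimator of accuracy $1/(5m)$ thus distinguishes these two instances.

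Expanding powers of the cosine shows that the moments $\frac1m\sum_vh_v^j$ do not depend on $\varphi$ for $j<m$. The higher moments differ by at most $2$. Expand the two densities $\frac1m\sum_v\mathcal N(h_v,1)$ in Hermite polynomials and apply the Cauchy--Schwarz inequality. Their total variation distance is at most
\[
\Big(\sum_{j\ge m}\frac1{j!}\Big)^{1/2}\le\sqrt{2/m!}\,.
\]
After $k$ updates, the two views therefore have total variation distance at most $k\sqrt{2/m!}$. Success with probability $2/3$ on both instances requires this distance to be at least $1/3$.
\end{proof}

\end{document}
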